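# A Short Proof of the Nearest Neighbour Filtering Guarantee for Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tierney, Guo and Gao justify their algorithm kSSC by a theorem stating that the nearest neighbours of a random sample come from its own subspace. We prove this theorem, with its original constants, from three elementary facts about one coordinate of a random unit vector. The proof needs neither concentration of measure nor Poisson approximation, and it removes the dimension from the sampling requirement. The original statement leaves open how many competing subspaces are allowed and how large its noise ceiling may be. We make both explicit, and show by counterexample that neither can be left unrestricted.

## 1. Introduction

High dimensional data often lie near a union of low dimensional subspaces, and subspace clustering seeks the subspace behind each sample. Sparse Subspace Clustering (SSC) [2] does this by regressing every sample on all the others. The kSSC method of Tierney, Guo and Gao [1] saves most of this work by regressing only on the $k$ nearest neighbours (kNN). It relies on those neighbours belonging to the right subspace.

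Formally, fix subspaces $\mathcal S_1,\dots,\mathcal S_p\subset\mathbb R^D$ of dimensions $d_1,\dots,d_p$, and let $d_m=\min_\ell d_\ell$. Draw $N_\ell$ samples uniformly from the unit sphere of $\mathcal S_\ell$, all independently, and put $N=\sum_\ell N_\ell$. If $\mathbf U_\ell$ is an orthonormal basis of $\mathcal S_\ell$, the affinity of $\mathcal S_\ell$ to $\mathcal S_1$ is

$$\mathcal A_{\ell,1}=\frac{\|\mathbf U_\ell^\top\mathbf U_1\|_F}{\sqrt{\min\{d_1,d_\ell\}}}.$$

Let $\mathbf x_1$ be any one prescribed sample from $\mathcal S_1$, and call the samples drawn from other subspaces *foreign*. The main theorem of [1] says that, when the affinities are small, kNN is unlikely to select a foreign sample for $\mathbf x_1$. It comes in a clean and a noisy form (Theorems 3.1 and 3.2 there).

**Our Contributions:** We give a short proof of both forms. Its main step bounds the conditional probability of a close foreign sample by a power of a quadratic form, whose mean is then controlled by Jensen's inequality. Read with arbitrarily many subspaces at once, or with no ceiling on the noise, the printed statements are false. We disprove those two readings. Section 2 reviews earlier proofs, Section 3 states the theorems, Section 4 gives the counterexamples and Section 5 concludes. The complete proof is in Appendix A.

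## 2. Background and Related Work

Soltanolkotabi and Candès [3] analysed SSC in the random model above. Their Lemma 7.5 bounds inner products across subspaces in two stages: Borell's concentration inequality controls the length of a projection, and a spherical cap bound is then applied conditionally. We keep their conditioning and dispense with Borell's inequality.

The argument in [1] combines a version of that lemma with concentration of measure on the sphere, a Poisson approximation and three lemmas on noise. It relies on finding $k$ samples within distance $\epsilon$ of $\mathbf x_1$ (Theorem A.2 there), and this step fails. In dimension $d$ with $\epsilon^2=2/(d-2)$, the prescribed number of samples grows linearly in $d$. Each falls that close with probability at most $e^{-d(1-\epsilon^2/2)^2/2}$, by Lemma A.1(b) below, so typically none does.

The closest earlier work is the analysis of thresholding based subspace clustering by Heckel and Bölcskei [4, 5]. They compare inner products at the scale $1/\sqrt{d_1}$, and they split failure into three events: too few good samples, a close foreign sample, and large noise. We take both the scale and the split from them. Their theorem treats all samples simultaneously but requires affinity $O(1/\log N)$. It therefore does not imply the theorem of [1], which at a fixed confidence level allows affinity of order $1/\sqrt{\log N_\ell}$. Park, Caramanis and Sanghavi [6] obtain related guarantees for a different, greedy, selection rule.

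Our tools are standard. Parts (a) and (b) of Lemma A.1 are classical. Part (c) is a case of Lemma B.1 of Sankar, Spielman and Teng [7], and we use their reduction to a Student variable. The new step is the moment argument of Lemma A.3.

## 3. Guarantees for Nearest Neighbour Filtering

We use the hypotheses of [1]. Let $t>0$ and $C>1$, and let $k=k_0/C$ be a positive integer. The sampling condition is

$$N_1\ge \frac{k_0}{\epsilon^2}\,e^{(d-2)\epsilon^2/2}\quad\text{for a small }\epsilon>0. \tag{1}$$

Here "small" need only mean $\epsilon\le1/3$, and no smallness is needed if $d\ge8$. The affinity condition on $\mathcal S_\ell$ is

$$\mathcal A_{\ell,1}\le\frac{\sqrt{d_m}\;\theta}{2\sqrt{d\,(t\log N_\ell+t^2)}}, \tag{2}$$

with $\theta$ specified below. In [1] the letter $d$ stands both for $d_1$ and for $D$. Our results hold with either meaning.

The index $\ell$ is not quantified in [1], and the proof there handles one competing subspace. We allow any set $L\subseteq\{2,\dots,p\}$ of competitors and put

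$$\rho=\max\bigl\{1,\ |L|\,(d_m/d)^{t+1/2}\bigr\}.$$

We begin with clean data.

**Theorem 3.1** (Recalled from Theorem A.4). *Assume (1), and assume (2) with $\theta=1-\epsilon^2/2$ for all $\ell\in L$. Then, with probability at least*

$$1-2\rho e^{-t}-e^{-k_0}(eC)^{k_0/C}, \tag{3}$$

*none of the $k$ nearest neighbours of $\mathbf x_1$ was drawn from an $\mathcal S_\ell$ with $\ell\in L$.*

When $\rho=1$, (3) is exactly the probability in [1]. This covers:

- any one competing subspace, however many others are present;
- all competitors together, whenever $p-1\le(d/d_m)^{t+1/2}$.

The second case includes $p=2$. Since (3) is vacuous for $t\le\log 2$, it also includes every family of independent subspaces when $d=D$.

For noisy data we observe $\mathbf y_j=\mathbf x_j+\mathbf e_j$, where the $\mathbf e_j\sim\mathcal N(0,\sigma^2\mathbf I_D)$ are independent of each other and of the samples. The noise model of [1] assumes $\sigma<\sigma_0$ without giving a value for $\sigma_0$. We set $u=t+\log(20N)$ and, given $\delta>0$, define $\sigma_0>0$ by

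$$4\sigma_0\sqrt u+2\sigma_0^2\bigl(\sqrt{Du}+u\bigr)=\frac{3\delta}{\sqrt{d_1}}. \tag{4}$$

**Theorem 3.2** (Recalled from Theorem A.6). *Assume (1) and $\sigma<\sigma_0$, and assume (2) with $\theta=1-\epsilon^2/2-6\delta$ for all $\ell\in L$. Then, with probability at least (3), none of the $k$ nearest neighbours of $\mathbf y_1$ was drawn from an $\mathcal S_\ell$ with $\ell\in L$. Neighbours may be ranked by Euclidean distance or by inner product.*

The bound in [1] subtracts two further terms, $2\exp(1-c\delta^2/\sigma^2)$ and $d\sigma^4/\delta^2$, where $c>0$ is a constant. For $\rho=1$ it is therefore implied by Theorem 3.2. In both theorems, (1) is used only through its consequence $N_1\ge8k_0$.

## 4. Evaluation of the Hypotheses

We have quantified three things that [1] leaves open, and each needs some restriction. In Sections 4.1 and 4.2 we take

$$d=D\ge8,\quad k_0=C=10,\quad t=5,\quad \epsilon^2=\tfrac{2}{d-2},\quad \delta=\tfrac1{12},\quad N_1=\lceil5e(d-2)\rceil .$$

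Then $k=1$, condition (1) holds, and (3) with $\rho=1$ exceeds $0.98$.

### 4.1. Effect of the number of subspaces

Let $D=2n-1$ and $d_1=n$. Choose a dense sequence $\mathbf v_2,\mathbf v_3,\dots$ in the unit sphere of $\mathcal S_1$, spanning distinct lines. Put $\mathcal S_\ell=\mathbb R\mathbf v_\ell\oplus\mathcal S_1^\perp$ and $N_\ell=N_1$. Every affinity equals $n^{-1/2}$, while the right side of (2) has order $(\log n)^{-1/2}$. Fix $n$ large enough that (2) holds.

For any $s>0$, infinitely many $\mathbf v_\ell$ lie within $s$ of $\mathbf x_1$. Each such $\mathcal S_\ell$ has a sample within $s$ of $\mathbf v_\ell$, independently and with the same positive probability. Hence the distance from $\mathbf x_1$ to the nearest foreign sample tends to zero almost surely as $p\to\infty$. The success probability also tends to zero, so $\rho$ cannot be replaced by $1$ for all $p$.

### 4.2. Effect of noise

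Take two orthogonal $n$-dimensional subspaces with $D=2n$, so that (2) holds for every $N_2$. Fix any $\sigma>0$, however small, and let $N_2\to\infty$. The foreign observations have an everywhere positive density. Almost surely one of them eventually outranks every observation from $\mathcal S_1$, under either ranking. Thus $\sigma_0$ must depend on the number of samples.

The ceiling is also needed for clusters of equal size. Let $N_2=N_1$ and $\sigma=n^{-1/2}\log^2n$, and rank by inner product as in the proof in [1]. The two noise terms of [1] vanish as $n\to\infty$. With $\mathbf v=\mathbf y_1/\|\mathbf y_1\|$, the observations $j\ne1$ are ranked by

$$\mathbf v^\top\mathbf y_j/\sigma=g_j+\mathbf v^\top\mathbf x_j/\sigma ,$$

where the $g_j$ are independent standard normal variables. By Lemma A.1(b), with probability $1-O(1/n)$ every second term has absolute value at most $2(\log n)^{-3/2}$. The maxima of the $g_j$ over the two clusters, after a common centring and multiplication by $\sqrt{2\log N_1}$, converge to independent Gumbel variables. The second terms are negligible on this scale, so the success probability tends to $1/2$.

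In this example (4) gives $\sigma_0$ of order $(n\log n)^{-1/2}$, which is therefore optimal up to a power of $\log n$.

### 4.3. Effect of the size of $\epsilon$

Take two orthogonal lines with $d=D=2$, $\epsilon=1$, $C=3/2$ and $N_1=N_2=k_0$, a multiple of $3$. About half the samples of $\mathcal S_1$ equal $-\mathbf x_1$ and are farther away than every foreign sample, yet $k=2N_1/3$. As $k_0\to\infty$ the success probability tends to zero, while (3) tends to $1-2e^{-t}$. The assumption in [1] that $\epsilon$ is small is thus needed in low dimension.

## 5. Conclusion

The filtering guarantee behind kSSC follows from a binomial count, one moment bound and, for noisy data, one chi-square estimate. It keeps its original affinity condition, and $8k_0$ samples suffice in every dimension. Its dependence on the number of subspaces and on the noise level, made explicit in (3) and (4), cannot be omitted.

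## Appendix A. Analysis of Neighbour Selection

The following lemma contains all that we use about spheres.

**Lemma A.1.** *Let $\xi$ be $\sqrt n$ times a coordinate of a uniform unit vector in $\mathbb R^n$, and let $g$ be standard normal. Then*

*(a) $E|\xi|^{2r}\le E|g|^{2r}=2^r\,\Gamma(r+\frac12)/\sqrt\pi$ for all real $r\ge1$;*

*(b) $P(\xi\ge s)\le e^{-s^2/2}$ for all $s\ge0$;*

*(c) $P(\xi\ge1)>1/7$.*

*Proof.* Write $\xi=\sqrt n\,g_1/\|\mathbf g\|$ with $\mathbf g\sim\mathcal N(0,\mathbf I_n)$, so that $\xi$ is independent of $\|\mathbf g\|$.

(a) By Jensen's inequality, $E|g_1|^{2r}=E|\xi|^{2r}\,E(\|\mathbf g\|^2/n)^r\ge E|\xi|^{2r}$.

(b) The odd moments of $\xi$ vanish, so (a) gives $Ee^{s\xi}\le Ee^{sg}=e^{s^2/2}$. Apply Markov's inequality.

(c) For $n=1$ the probability is $1/2$. Otherwise $\xi\ge1$ is equivalent to $g_1\ge R$, where $R=\bigl(\frac1{n-1}\sum_{i\ge2}g_i^2\bigr)^{1/2}$ satisfies $ER\le1$. The function $F(s)=P(g\ge s)$ is convex and decreasing on $[0,\infty)$. Hence $P(\xi\ge1)=EF(R)\ge F(1)=0.158\ldots>1/7$. ∎

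We first count the samples of $\mathcal S_1$ that correlate well with $\mathbf x_1$.

**Lemma A.2.** *Let $K$ be the number of other samples $\mathbf x_j$ from $\mathcal S_1$ with $\mathbf x_1^\top\mathbf x_j\ge1/\sqrt{d_1}$. Under (1), $P(K\le k)\le e^{-k_0}(eC)^{k_0/C}$.*

*Proof.* Condition (1) gives $N_1\ge8k_0$: use $e^s\ge1+s$ if $\epsilon\le1/3$, and $e^s\ge es$ if $d\ge8$. Given $\mathbf x_1$, the count $K$ is binomial. By Lemma A.1(c) its mean is $\mu\ge(8k_0-1)/7\ge k_0$. Markov's inequality now gives

$$P(K\le k)\le C^k\,E\,C^{-K}\le C^ke^{-\mu(1-1/C)}\le e^{-k_0}(eC)^{k_0/C}.\qquad∎$$

Next we show that foreign samples stay below this level.

**Lemma A.3.** *Let $t\ge\log2$ and $r=t+\frac12$, and let $\mathcal S_\ell$ satisfy (2). Let $B$ be the event that some sample $\mathbf z$ from $\mathcal S_\ell$ has $\mathbf x_1^\top\mathbf z>\theta/\sqrt{d_1}$. Then $P(B)\le1.6\,(d_m/d)^re^{-t}$.*

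*Proof.* Write $\mathcal A=\mathcal A_{\ell,1}$. If $\mathcal A=0$ then $B$ is empty, so assume $\mathcal A>0$. On $\mathcal S_1$, the quadratic form $\|\mathbf U_\ell^\top\mathbf x\|^2$ has trace $T=\|\mathbf U_\ell^\top\mathbf U_1\|_F^2\le d_\ell\mathcal A^2$. Put

$$Q=\frac{d_1\|\mathbf U_\ell^\top\mathbf x_1\|^2}{T},\qquad W=\frac{d_m}{d}\cdot\frac{Q}{2t}.$$

In an eigenbasis of the form, $Q$ is a convex combination of the squared coordinates of $\sqrt{d_1}\,\mathbf x_1$. Since $r\ge1$, convexity and Lemma A.1(a) give $EQ^r\le E|g|^{2r}$.

Given $\mathbf x_1$, each $\sqrt{d_1}\,\mathbf x_1^\top\mathbf z$ is distributed as $\sqrt{TQ/d_\ell}\;\xi$, with $\xi$ as in Lemma A.1 for $n=d_\ell$. If $0<W\le1$, then Lemma A.1(b), a union bound and (2) give

$$P(B\mid\mathbf x_1)\le N_\ell\, e^{-\theta^2/(2\mathcal A^2Q)}\le N_\ell\,e^{-(\log N_\ell+t)/W}\le e^{-t/W}\le W^{2t}\le W^r .$$

The last two steps use $e^s\ge s^2$ for $s\ge0$, and $2t\ge r$. The bound $P(B\mid\mathbf x_1)\le W^r$ is trivial when $W=0$ or $W>1$. Taking expectations,

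$$P(B)\le\Bigl(\frac{d_m}{d}\Bigr)^r\frac{E|g|^{2r}}{(2t)^r}=\Bigl(\frac{d_m}{d}\Bigr)^r\frac{\Gamma(t+1)}{\sqrt\pi\,t^{t+1/2}} .$$

Stirling's bound [8, 6.1.38] states that $\Gamma(t+1)\le\sqrt{2\pi}\,t^{t+1/2}e^{-t+1/(12t)}$ for $t>0$. Finally, $\sqrt2\,e^{1/(12t)}<1.6$ for $t\ge\log2$. ∎

These two lemmas settle the clean case.

**Theorem A.4.** *Assume (1), and assume (2) with $\theta=1-\epsilon^2/2$ for all $\ell\in L$. With probability at least (3), kNN selects for $\mathbf x_1$ no sample from any $\mathcal S_\ell$ with $\ell\in L$.*

*Proof.* We may assume $t\ge\log2$, as otherwise (3) is negative. By Lemmas A.2 and A.3, outside an event of probability at most $e^{-k_0}(eC)^{k_0/C}+1.6\rho e^{-t}$ both of the following hold:

(i) at least $k$ other samples from $\mathcal S_1$ have $\mathbf x_1^\top\mathbf x_j\ge1/\sqrt{d_1}$;

(ii) every sample from an $\mathcal S_\ell$ with $\ell\in L$ has $\mathbf x_1^\top\mathbf x_j\le\theta/\sqrt{d_1}$.

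Since $\theta<1$ and $\|\mathbf x_1-\mathbf x_j\|^2=2-2\mathbf x_1^\top\mathbf x_j$, every sample in (i) is strictly nearer to $\mathbf x_1$ than every sample in (ii). ∎

It remains to check that noise cannot close the gap between (i) and (ii). The two rankings sort the observations in decreasing order of the scores

$$s_j=\mathbf y_1^\top\mathbf y_j\qquad\text{and}\qquad s_j'=1+D\sigma^2-\tfrac12\|\mathbf y_1-\mathbf y_j\|^2$$

respectively. We use the standard chi-square bound [9, Lemma 1]: for every $u>0$,

$$P\bigl(|\chi^2_D-D|>2\sqrt{Du}+2u\bigr)\le2e^{-u}. \tag{5}$$

**Lemma A.5.** *Let $j\ne1$, $u>0$ and $\eta=4\sigma\sqrt u+2\sigma^2(\sqrt{Du}+u)$. With probability at least $1-8e^{-u}$, both $s_j$ and $s_j'$ are within $\eta$ of $\mathbf x_1^\top\mathbf x_j$.*

*Proof.* For each choice of sign, put $\mathbf a=\mathbf x_1\pm\mathbf x_j$ and $\mathbf h=\mathbf e_1\pm\mathbf e_j\sim\mathcal N(0,2\sigma^2\mathbf I_D)$, and let

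$$\Delta_\pm=\|\mathbf a+\mathbf h\|^2-\|\mathbf a\|^2-2D\sigma^2=2\mathbf a^\top\mathbf h+\bigl(\|\mathbf h\|^2-2D\sigma^2\bigr).$$

Given $\mathbf a$, the term $2\mathbf a^\top\mathbf h$ is centred normal with variance at most $32\sigma^2$. Its absolute value therefore exceeds $8\sigma\sqrt u$ with probability at most $2e^{-u}$. Applying (5) to the other term gives $P(|\Delta_\pm|>2\eta)\le4e^{-u}$. The lemma follows because

$$s_j-\mathbf x_1^\top\mathbf x_j=\tfrac14(\Delta_+-\Delta_-),\qquad s_j'-\mathbf x_1^\top\mathbf x_j=-\tfrac12\Delta_- .\qquad∎$$

**Theorem A.6.** *Assume (1) and $\sigma<\sigma_0$, and assume (2) with $\theta=1-\epsilon^2/2-6\delta$ for all $\ell\in L$. With probability at least (3), kNN selects for $\mathbf y_1$ no observation from any $\mathcal S_\ell$ with $\ell\in L$, under either ranking.*

*Proof.* Again assume $t\ge\log2$. Statements (i) and (ii) hold for the present $\theta$, with the same bound on the probability of failure. Their two levels differ by more than $6\delta/\sqrt{d_1}$.

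Apply Lemma A.5 to every $j\ne1$ with $u=t+\log(20N)$. By (4), every score is within $3\delta/\sqrt{d_1}$ of $\mathbf x_1^\top\mathbf x_j$, except with probability at most $8Ne^{-u}=0.4e^{-t}$. The observations in (i) then strictly outrank those in (ii). Since $1.6\rho+0.4\le2\rho$, the probability of success is at least (3). ∎
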